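# Approximate-EFX Allocations for Bivalued Instances with a Constant Number of Queries per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of $m$ indivisible goods to $n$ agents with additive *bivalued* valuations, by deterministic algorithms that see the agents' rankings and learn values only through queries. In this model, Filos-Ratsikas, Kalantzis and Voudouris obtained $1/2$-EFX with $O(\log n)$ queries per agent, and $1/n$-EFX with two. We show that their $\log n$ bound is optimal for algorithms that query each agent without looking at the answers of the others. For these algorithms, $\Theta(\log(n/\varepsilon))$ queries per agent are necessary and sufficient for $(1-\varepsilon)$-EFX when $\varepsilon\le 1/2$. With interaction, the dependence on $n$ can be removed. Six queries per agent give $1/2$-EFX in every bivalued instance. If all agents have the same ratio of high to low value, then $4/\varepsilon^2+2$ queries per agent give $(1-\varepsilon)$-EFX, for all $n$ and $m$. No such bound holds for exact EFX: already for two agents with values in $\{1,4\}$, $(1-\varepsilon)$-EFX requires $\Omega(\log(1/\varepsilon))$ queries and exact EFX requires $\Omega(\log m)$.

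## 1 Introduction

When goods are indivisible, envy cannot always be avoided, and fairness is measured by how easily it can be removed. *Envy-freeness up to any good* (EFX) [Caragiannis et al., 2019] asks that envy vanish whichever good is taken out of the envied bundle. Its relaxation $\alpha$-EFX asks for this only up to a factor $\alpha$. One of the main settings in which EFX allocations are known to exist is that of *bivalued* instances, where each agent gives every good either a high or a low value [Amanatidis et al., 2021a; Jin and Tao, 2025; Byrka et al., 2025].

The algorithms behind these results read all the values. Filos-Ratsikas et al. [2026] asked what can be achieved from the agents' rankings and a few value queries. For general additive valuations, they proved that the number of queries needed for a constant approximation grows with the number $m$ of goods. For bivalued instances with $n$ agents, they gave three guarantees: exact EFX with $O(\log m)$ queries per agent, $1/2$-EFX with $O(\log n)$, and $1/n$-EFX with two. They proved no lower bound for algorithms that query bivalued agents, and left the true tradeoff open. In each of the three guarantees, either the burden on an agent or the unfairness grows with the instance. This raises the following question.

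> *How close to EFX can we get in bivalued instances if every agent answers only a constant number of queries?*

### 1.1 The Model

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $G$ of $m\ge n$ goods. Agent $i$ has an additive valuation $v_i$ with $v_i(g)\in\{h_i,\ell_i\}$ for all $g\in G$, where $h_i>\ell_i\ge0$. Her *ratio* is $r_i=h_i/\ell_i\in(1,\infty]$. An instance is *common-ratio* if all the $r_i$ are equal. This covers the standard bivalued model, in which all agents share the same two values, and in particular binary valuations.

An *allocation* $\mathbf X=(X_1,\dots,X_n)$ is a partition of all the goods. It is *$\alpha$-EFX* if
$$v_i(X_i)\ge\alpha\cdot v_i(X_j\setminus\{g\})\qquad\text{for all } i\neq j \text{ and all } g\in X_j .$$

An algorithm receives, for each agent, a strict ranking of the goods in non-increasing order of value. It is not told $h_i$, $\ell_i$, or where in the ranking the value drops. A *query* $(i,g)$ returns $v_i(g)$. All algorithms are deterministic, and a *$k$-query* algorithm makes at most $k$ queries to each agent on every input. An algorithm is *non-interactive* if its queries to each agent depend only on the $n$ rankings and on that agent's own earlier answers. Its output may depend on all the answers.

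### 1.2 Our Contribution

The $O(\log n)$-query algorithm of Filos-Ratsikas et al. is non-interactive. In Section 2 we determine what such algorithms can do.

**Informal Theorem 1.** *For non-interactive algorithms on bivalued instances and $\varepsilon\le1/2$, $\Theta(\log(n/\varepsilon))$ queries per agent are necessary and sufficient for $(1-\varepsilon)$-EFX. With at most $\log_2n-2$ queries, they achieve no constant approximation.*

So $O(\log n)$ queries give any constant below $1$, and using asymptotically fewer requires interaction. Our main result, in Section 3, is that with interaction and a common ratio, the number of queries need not depend on the size of the instance at all.

**Informal Theorem 2.** *In common-ratio bivalued instances, $O(1/\varepsilon^2)$ queries per agent suffice for $(1-\varepsilon)$-EFX, for all $n$ and $m$. Even for two agents, $\Omega(\log(1/\varepsilon))$ queries are necessary, and exact EFX requires $\Omega(\log m)$.*

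For these instances, therefore, $\alpha$-EFX is achievable with a constant number of queries per agent if and only if $\alpha<1$. The algorithm balances the high-valued goods by letting agents take them from one another. The difficulty is that one agent may lose and replace goods many times, and each replacement costs a query. We schedule the transfers so that a good acquired during a phase is never wanted by an agent who is allowed to take it in that phase.

In Section 4 we drop the assumption on the ratios.

**Informal Theorem 3.** *In every bivalued instance, six queries per agent suffice for $1/2$-EFX.*

This replaces the $O(\log n)$ of Filos-Ratsikas et al. by $6$, with the same guarantee and on the same instances. For arbitrary ratios, we do not know whether a constant number of queries can beat $1/2$.

### 1.3 Related Work and Discussion

The closest work is that of Filos-Ratsikas et al. [2026], whose bounds are, to our knowledge, the best previously known for bivalued instances in this model. The query model itself comes from the study of distortion in voting [Amanatidis et al., 2021b]. Other work on queries in discrete fair division asks about bundles and mainly concerns the weaker notion of envy-freeness up to one good [Oh et al., 2021; Dupré la Tour and Igarashi, 2026; Lin et al., 2026]. Dobzinski et al. [2014] showed that interaction can greatly reduce communication when the goal is efficiency.

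Several of our ingredients have precedents. Delaying an agent who has won a contested good is the idea of Match&Freeze [Amanatidis et al., 2021a], and favoring large ratios is the idea of its personalized versions [Jin and Tao, 2025; Byrka et al., 2025]. The algorithm of Theorem 2.2 is a truncated form of these. Balancing the high-valued goods before adding the low-valued ones also appears in Akrami et al. [2022] and Garg and Murhekar [2023]. Section 4 uses two picking sequences in opposite orders, as in Aziz et al. [2022], and greedy passes resembling those of Konrad et al. [2012].

Our stable stackings are a capped form of locally optimal semi-matchings [Czygrinow et al., 2016; Brandt et al., 2021]. Like the token dropping method of Brandt et al., our algorithm moves single units between adjacent load levels. Those works bound the number of communication rounds in terms of the degrees of a known graph. We need to bound the number of queries at each vertex of a hidden graph, independently of its degrees.

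## 2 Warm-up: Non-Interactive Algorithms

We begin with conventions shared by all our algorithms.

**Normalization.** We first query each agent for her first-ranked and last-ranked goods. If the answers differ, they are $h_i$ and $\ell_i$, and we say that she *likes* the goods of value $h_i$. If they agree, she values all goods equally. We then regard her as liking all of them, and may assign her any ratio (the common one, in a common-ratio instance). In both cases, the set $H_i$ of goods she likes is a nonempty prefix of her ranking.

If her ratio is infinite and our target is $\alpha=p/q$ with $p,q$ integers, we pretend that $r_i=qm+1$. This loses nothing. Indeed, suppose she likes $a$ goods of $X_i$ and $b$ goods of $X_j\setminus\{g\}$. Then $\alpha$-EFX for the pretended valuation gives $ar_i+m\ge\alpha br_i$. Hence the integer $qa-pb$ exceeds $-1$, and so $a\ge\alpha b$.

After scaling, we may thus assume that
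$$v_i(S)=|S|+w_i\,|S\cap H_i|,\qquad\text{where } w_i=r_i-1 \text{ is finite and known.}$$

**Stackings.** Fix an integer $K\ge2$. A *stacking* consists of disjoint *stacks* $Y_i\subseteq H_i$, with *loads* $L_i=|Y_i|\le K$. The goods in no stack form the *pool*. The stacking is *stable* if every agent $i$ with $L_i<K$ likes no good in the pool and no good in a stack of load at least $L_i+2$.

The next algorithm turns a stable stacking into an allocation without further queries. It first chooses the sizes of the bundles, delaying agent $i$ by a *handicap* $d_i$ once her stack is accounted for. It then fills the bundles by round-robin.

> **Algorithm 1: Handicap-RoundRobin**
>
> *Input:* a stable stacking and numbers $d_1,\dots,d_n\ge0$.
>
> 1. Let $\varphi_i(z)=z$ for $z<L_i$, and $\varphi_i(z)=z+d_i$ for $z\ge L_i$.
> 2. Set every $z_i$ to $0$. Repeat $m$ times: choose an agent $i$ minimizing $\varphi_i(z_i)$, and increase $z_i$ by one.
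> 3. Each agent $i$ keeps $\min\{z_i,L_i\}$ goods of $Y_i$ and returns the rest to the pool.
> 4. In rounds, the agents holding fewer than $z_i$ goods each pick their top-ranked good of the pool, until it is empty.

**Lemma 2.1.** *Suppose that for every agent $i$:*

- *(H1) $d_i\le w_iL_i$, and $d_i=0$ if $L_i=K$;*
- *(H2) if $L_i<K$ and $i$ likes a good of $Y_j$, then $d_i-d_j+w_i(L_j-L_i)\le\frac{2}{K-1}\,w_iL_i$.*

*Then Algorithm 1 computes a $\frac{K-1}{K+1}$-EFX allocation.*

*Proof.* Fix $i\ne j$ and $g\in X_j$. The functions $\varphi_a$ are increasing, so the last increase of $z_j$ shows that
$$z_j-1\le\varphi_j(z_j-1)\le\varphi_a(z_a)\qquad\text{for every agent } a. \tag{1}$$
Agent $i$ holds at least $\min\{z_i,L_i\}$ goods that she likes. She is therefore EFX towards $j$ whenever
$$z_j-1\le\min\{z_i,L_i\}. \tag{2}$$
If $z_i<L_i$, then (2) follows from (1). So assume $z_i\ge L_i$.

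**Case 1: $L_i=K$.** Here $d_i=0$, so $z_j\le z_i+1$ by (1). Agent $i$ makes $s=z_i-K$ picks, and she values her pick in each round at least as much as $j$'s pick in the next round.

Set aside $j$'s picks in rounds $2,\dots,s+1$. At most $K+1$ goods of $X_j$ remain. Indeed, if $j$ makes at most $s+1$ picks, only her first pick and goods of $Y_j$ remain, and otherwise exactly $z_j-s\le K+1$ goods remain. Since $v_i(Y_i)=Kr_i$, we get
$$v_i(X_j)\le v_i(X_i)+r_i\le\tfrac{K+1}{K}\,v_i(X_i).$$

**Case 2: $L_i<K$, and $i$ likes a good returned by some agent $a$.** Then $z_a<L_a$, and $L_a\le L_i+1$ by stability. By (1), $z_j-1\le\varphi_a(z_a)=z_a\le L_i$, so (2) holds.

**Case 3: $L_i<K$, and $i$ likes no returned good.** By stability she likes no good picked in Step 4. Thus $v_i(X_i)=z_i+w_iL_i$, and the goods she likes in $X_j$ all belong to $Y_j$. If there are none, then (1) and (H1) give
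$$v_i(X_j\setminus\{g\})=z_j-1\le z_i+d_i\le v_i(X_i).$$
Otherwise, $L_j\le L_i+1$ by stability. If $z_j\le L_j$, then (2) holds. If $z_j>L_j$, then (1) gives $z_j-1+d_j\le z_i+d_i$, and by (H2),
$$v_i(X_j\setminus\{g\})\le z_j-1+w_iL_j\le z_i+w_iL_i+\tfrac{2}{K-1}\,w_iL_i\le\tfrac{K+1}{K-1}\,v_i(X_i).\qquad\blacksquare$$

A binary search in each ranking reveals enough to apply the lemma.

**Theorem 2.2.** *For bivalued instances and every integer $K\ge2$, there is a non-interactive algorithm that makes at most $2+\lceil\log_2(nK)\rceil$ queries per agent and computes a $\frac{K-1}{K+1}$-EFX allocation.*

*Proof.* By binary search, find the set $H_i'$ of goods that $i$ likes among her top $\min\{m,nK\}$. Among the stackings with $Y_i\subseteq H_i'$ for all $i$, choose one that maximizes $\sum_iL_i$, subject to that minimizes $\sum_iL_i^2$, and subject to that maximizes $\sum_iw_iL_i$. (This is a minimum-cost flow problem.) If $L_i<K$, then no good of $H_i'$ is in the pool. Hence $|H'_i|<nK$, and so $H_i'=H_i$.

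Draw an arc from $i$ to $j$ if $H_i'\cap Y_j\ne\varnothing$. Shifting goods along a simple path from $i$ to $j$ raises $L_i$ by one, lowers $L_j$ by one, and preserves all other loads. By the choice of the stacking,
$$\text{if $i$ has a path to $j$ and $L_i<L_j$, then $L_j=L_i+1$ and $w_i\le w_j$.} \tag{3}$$
In particular, the stacking is stable.

Let $d_j$ be the largest $w_i$ over the agents $i$ with $L_i<L_j$ that have a path to $j$. If there is no such agent, or if $L_j=K$, let $d_j=0$ instead. By (3) we have $d_j\le w_j$, and $d_j=0$ when $L_j=0$. So (H1) holds. For (H2), consider an arc from $i$ to $j$ with $L_i<K$.

- If $L_j<L_i$, the left side of (H2) is at most $d_i-w_i\le0$.
- If $L_j=L_i$, then $d_j\ge d_i$, so the left side is at most $0$.
- If $L_j=L_i+1$, then $d_i=0$, since otherwise an agent of load below $L_i$ would have a path to $j$, contrary to (3). If $L_j<K$, then $d_j\ge w_i$ and the left side is at most $0$. If $L_j=K$, it equals $w_i=w_iL_i/(K-1)$.

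The theorem now follows from Lemma 2.1. $\blacksquare$

We turn to impossibilities. In all of them, every agent has the ranking $g_1\succ\dots\succ g_m$, and all agents share the same two values, which the algorithm may know. For a non-interactive $k$-query algorithm, the queries to agent $i$ then form a binary decision tree of depth at most $k$. Let $Q_i$ be the set of goods that occur in this tree, so that $|Q_i|\le2^k-1$.

**Theorem 2.3.** *If $m>n$ and $k\le\log_2n-2$, then no non-interactive $k$-query algorithm guarantees $\alpha$-EFX for any $\alpha>\frac{n}{m-n}$, even when all values lie in $\{1,m^2\}$.*

*Proof.* We have $|Q_i|\le n/4-1<\frac12\lfloor n/2\rfloor$. By averaging, some good $g_p$ with $p\le\lfloor n/2\rfloor$ lies in fewer than $n/2$ of the sets $Q_i$. Let every agent have value $m^2$ for $g_1,\dots,g_{p-1}$ and value $1$ for the other goods, and let $\mathbf X$ be the output.

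**Case 1: $X_i=\{g_p\}$ for some $i$.** Agent $i$ has value $1$, while another bundle has at least $m/n$ goods. Hence $\alpha\le1/(m/n-1)=n/(m-n)$.

**Case 2: $g_p\in X_j$ and $|X_j|\ge2$.** More than $n/2\ge p$ agents $i$ have $g_p\notin Q_i$, so one of them receives none of $g_1,\dots,g_p$. Raise her value for $g_p$ to $m^2$. No ranking or answer changes, so the output is still $\mathbf X$. She values her own bundle at most $m$, and she values $X_j$ at least $m^2$ after the removal of a good other than $g_p$. Hence $\alpha\le1/m\le n/(m-n)$. $\blacksquare$

The dependence on $\varepsilon$ comes from the fact that a single value can matter. Let $u_t$ be the valuation that gives $4$ to $g_1,\dots,g_t$ and $1$ to all other goods.

**Lemma 2.4.** *Let $1\le t\le m/(4n)$. If an allocation is $\alpha$-EFX both when all agents have valuation $u_{t-1}$ and when all have $u_t$, then $\alpha\le\frac{2m}{2m+n}$.*

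*Proof.* The difference in value between the bundle containing $g_t$ and any other fixed bundle changes by $3$ from $u_{t-1}$ to $u_t$. Values are integers. So for some $u\in\{u_{t-1},u_t\}$, the best bundle $X^+$ and the worst bundle $X^-$ satisfy $u(X^+)\ge u(X^-)+2$.

Then $u(X^+)>u(G)/n\ge m/n\ge4t$, so $X^+$ contains a good of value $1$. Removing it leaves value at least $u(X^-)+1$. Since $u(X^-)\le(m+3t)/n\le2m/n$, we obtain
$$\alpha\le\frac{u(X^-)}{u(X^-)+1}\le\frac{2m}{2m+n}.\qquad\blacksquare$$

**Corollary 2.5.** *Let $0<\varepsilon\le1/2$. Let $k$ be least such that some non-interactive $k$-query algorithm guarantees $(1-\varepsilon)$-EFX on all bivalued instances with $n$ agents. Then*
$$\tfrac13\log_2(n/\varepsilon)-3\;\le\;k\;\le\;\log_2(n/\varepsilon)+4 .$$

*Proof.* The upper bound is Theorem 2.2 with $K=\lceil2/\varepsilon\rceil-1$.

For the lower bound, Theorem 2.3 with $m=4n$ gives $n<4\cdot2^k$. Next, take $m=4n^22^k$ and values in $\{1,4\}$. Some good $g_t$ with $t\le n2^k$ lies in no set $Q_i$, so $u_{t-1}$ and $u_t$ lead to the same output. Lemma 2.4 gives $1/\varepsilon\le8n2^k+1\le9n2^k$. Together, these bounds yield $n/\varepsilon<144\cdot8^k$. $\blacksquare$

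## 3 Common-Ratio Instances

By Theorem 2.3, an algorithm with a constant number of queries must let the answers of some agents guide its queries to others. Our interactive algorithms do this through a single operation. When agent $i$ *probes* a set $S$, we query her top-ranked good in $S$. If she likes it, the probe *succeeds* and she takes that good. Otherwise, or if $S$ is empty, the probe *fails*, and we know that she likes nothing in $S$.

One could reach a stable stacking by letting agents probe the pool and the much taller stacks until nothing changes. This has two problems. An agent may be robbed again and again, and an agent whose probe failed must be asked again whenever another stack grows. The algorithm below avoids both. It starts by letting each agent claim up to $K$ goods, and lowers this entitlement by one in each phase. An agent who loses a good gets one immediate attempt to replace it.

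> **Algorithm 2: Steal-and-Replace**
>
> Start with empty stacks. For $f=K,K-1,\dots,1$, run *phase $f$*:
>
> 1. Give each agent $i$ the *class* $c_i=\max\{f,|Y_i|\}$, which stays fixed during the phase. She is *full* whenever $|Y_i|=c_i$.
> 2. For each agent $i$ of class $f$ in turn, call Steal$(i)$ as long as she is not full and has not failed a probe in this phase.
>
> **Steal$(i)$:**
>
> - If $c_i=K$, agent $i$ probes the pool.
> - Otherwise, she probes the union of the stacks of the full agents of class $c_i+1$. If she takes a good from agent $j$, call Steal$(j)$ once.

**Lemma 3.1.** *In every bivalued instance, Algorithm 2 makes at most $K^2$ probes per agent and ends with a stable stacking.*

*Proof.* Agents take only goods they like, and no load exceeds its owner's class. So the stacks always form a stacking. Define the *height* of a good as the current load of its stack, or $K+1$ if it is in the pool. We show that after phase $f$,
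$$\text{every agent $i$ likes only goods of height at most }\max\{f,|Y_i|+1\}. \tag{$I_f$}$$
Statement $(I_{K+1})$ holds trivially at the start, and $(I_1)$ implies stability.

Consider phase $f$, and assume $(I_{f+1})$. Define the *class* of a good as the class of its current holder, or $K+1$ if it is in the pool. The height of a good never exceeds its class, and every transfer lowers its class by one. At the start of the phase, its class is the larger of $f$ and its height. Since $\max\{f+1,|Y_i|+1\}=c_i+1$ at that moment, we obtain the following.

**(A)** *Every good that an agent of class $c$ likes has class at most $c+1$ throughout the phase. In particular, she likes no good that an agent of class $c+1$ acquires during the phase.*

The second sentence holds because such a good had class $c+2$ just before it was acquired.

An agent of class above $f$ starts the phase full. When she loses a good, the next probe is hers. If it succeeds, she is full again. If it fails, she is neither robbed nor queried for the rest of the phase. This gives a second property.

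**(B)** *An agent of class above $f$ who is full at the end of the phase was full at every probe made by another agent during the phase.*

We first count the probes. An agent of class $f$ is never robbed, and she stops at her first failure or when she is full. So she probes at most $f$ times. An agent of class $c>f$ probes once for each good she loses. By (A), she loses only goods that she held at the start of the phase, and a lost good never returns. So she probes at most $c$ times. Each agent thus makes at most $K$ probes in each of the $K$ phases.

It remains to prove $(I_f)$. If agent $i$ ends the phase full, then $c_i+1=|Y_i|+1$ and (A) suffices. Otherwise, one of her probes failed, and $\max\{f,|Y_i|+1\}=c_i$. By (A), we only need to rule out that she likes a good $g$ of final height $c_i+1$.

- If $c_i=K$, then $g$ was in the pool throughout, so her probe would have succeeded.
- If $c_i<K$, then the final holder $j$ of $g$ has load $c_i+1$ and, by (A), class at most $c_i+1$. So $j$ has class $c_i+1$ and ends the phase full. By (A), $j$ held $g$ throughout the phase. By (B), $j$ was full at the failed probe of $i$. Again that probe would have succeeded.

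Both cases are contradictory, and $(I_f)$ follows. $\blacksquare$

We must now choose handicaps without knowing which agents like goods in which stacks. This is where the common ratio is used. Write $w$ for the common value of the $w_i$. A stack of $L$ goods puts its owner ahead by $wL$, which suggests the handicap $wL$. But an agent of load $K$ may like many goods in the pool, so she cannot be delayed at all. A parabola reconciles the two requirements.

**Theorem 3.2.** *For common-ratio bivalued instances and every integer $K\ge2$, there is a polynomial-time algorithm that makes at most $K^2+2$ queries per agent and computes a $\frac{K-1}{K+1}$-EFX allocation. In particular, for $0<\varepsilon<1$, at most $4/\varepsilon^2+2$ queries per agent suffice for $(1-\varepsilon)$-EFX.*

*Proof.* After the two normalization queries, run Algorithm 2, and then Algorithm 1 with
$$d_i=w\cdot\frac{L_i(K-L_i)}{K-1}.$$
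Both run in time polynomial in $n$, $m$ and $K$. Condition (H1) holds because $d_i=0$ for $L_i\in\{0,K\}$, and $K-L_i\le K-1$ for $L_i\ge1$.

For (H2), let $e(L)=wL(L-1)/(K-1)$. This function is non-decreasing on the non-negative integers, and $wL_i-d_i=e(L_i)$. If $i$ likes a good of $Y_j$, then $L_j\le L_i+1$ by stability, and so
$$d_i-d_j+w(L_j-L_i)=e(L_j)-e(L_i)\le e(L_i+1)-e(L_i)=\frac{2}{K-1}\,wL_i .$$
Lemmas 2.1 and 3.1 give the first claim. For the second, take $K=\lceil2/\varepsilon\rceil-1$. $\blacksquare$

Interaction cannot remove the dependence on $\varepsilon$.

**Theorem 3.3.** *If $m\ge4n\cdot2^{nk}$, then no $k$-query algorithm guarantees $\alpha$-EFX for any $\alpha>\frac{2m}{2m+n}$, even for identical valuations with values in $\{1,4\}$.*

*Proof.* The algorithm makes at most $nk$ queries, each with two possible answers. So two of the valuations $u_0,\dots,u_{2^{nk}}$, say $u_s$ and $u_t$ with $s<t$, produce the same run when given to all agents. This run never queries $g_t$, so $u_{t-1}$ produces it as well. Since $t\le m/(4n)$, Lemma 2.4 applies. $\blacksquare$

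**Corollary 3.4.** *For bivalued instances with a constant number of agents, the optimal number of queries per agent is $\Theta(\log m)$ for exact EFX. For $(1-\varepsilon)$-EFX, in the worst case over $m$, it is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* By Theorem 3.3, exact EFX requires $k>\frac1n\log_2\frac{m}{4n}$. Taking $m=4n\cdot2^{nk}$ shows that $(1-\varepsilon)$-EFX requires $k\ge\frac1n\log_2\frac1{9\varepsilon}$.

The upper bound for $(1-\varepsilon)$-EFX is Theorem 2.2. The one for exact EFX was observed by Filos-Ratsikas et al. [2026]: binary search reveals each valuation completely, and every bivalued instance has an EFX allocation [Jin and Tao, 2025; Byrka et al., 2025]. $\blacksquare$

## 4 Arbitrary Ratios

We now consider all bivalued instances. After normalization, number the agents so that $r_1\ge\dots\ge r_n$.

An agent who receives no good she likes must be compensated with low-valued goods, while the holders of the goods she likes are delayed. We arrange that these holders have ratios at least as large as hers. A delayed agent with only one good she likes can tolerate one such good in another bundle. We arrange that she sees two only in the bundle of an agent who is delayed at least as long. The first part of the algorithm builds this structure with at most four probes per agent. The second part makes no queries.

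> **Algorithm 3: Probe-and-Delay**
>
> *First part.* In each step, the agents act in increasing order of index.
>
> 1. Each agent $i$ marks her top-ranked unmarked good $\mu_i$. Let $U$ be the set of marked goods and $P=G\setminus U$. A good leaves $U$ or $P$ when it is taken.
> 2. Each agent probes $P$ for a *first good*. Those who succeed are *rich*, and the others are *poor*.
> 3. Each poor agent probes $U$ for a first good.
> 4. Each poor agent with a first good probes $U$ for a *second good*. Let $D$ be the set of those who succeed.
> 5. Each agent with no good probes the set of first goods of the agents who currently hold two goods. If she takes one, it becomes her first good, and its former holder's second good becomes that holder's first good.
> 6. All second goods return to $U$. Then each agent in $D$ probes $U$ for a second good.
>
> The *type* of a poor agent is the number of goods she holds at this point: $0$, $1$ or $2$.
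>
> *Second part.*
>
> 7. Give each agent of type $0$ one good: from $U$ if possible, otherwise from $P$, and otherwise some agent's second good. Then, while $U\ne\varnothing$, the rich agents in *decreasing* order of index each pick their top-ranked good of $U$ as a *bonus*.
> 8. Let $z_i$ be the current number of goods of agent $i$, not counting a bonus. Her *score* is $\max\{z_i,r_i\}$ if she has type $1$ or $2$, and $z_i$ otherwise. While $P\ne\varnothing$, an agent of lowest score picks her top-ranked good of $P$. Ties go first to the rich agents, in increasing order of index, and then to the poor agents, in decreasing order of index.

**Lemma 4.1.** *At the end of the first part:*

- *(a) No poor agent likes a good of $P$, and no agent of type $0$ or $1$ likes a good of $U$.*
- *(b) An agent $i$ of type $0$ likes only goods held by agents $j<i$ of type $1$.*
- *(c) If an agent $i$ of type $1$ likes the second good of an agent $j$, then $j<i$.*
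- *(d) $|U|$ is at most the number of agents that are rich or of type $0$.*

*Proof.* The claim about $P$ follows from Step 2. Part (d) holds because there are $n$ marked goods, and every agent of type $1$ or $2$ holds one of them. For the rest, let $i$ have type $0$ or $1$.

**Case 1: $i$ fails in Step 3.** By induction, the goods taken in Step 3 before the turn of an agent $a$ lie in $\{\mu_1,\dots,\mu_{a-1}\}$. Indeed, $\mu_a$ is then still available, and every good that $a$ ranks above $\mu_a$ was marked earlier.

So $i$ does not like $\mu_i$, and hence likes no unmarked good. Every good she likes was therefore taken in Step 3 by an earlier agent. Such goods remain first goods from then on, which gives (a) and (c).

Suppose that $i$ has type $0$ and likes the good $g$ taken in Step 3 by $a<i$. If $a\notin D$, then $a$ keeps $g$ and has type $1$. If $a\in D$, then, since $i$ fails in Step 5, an agent $j<i$ has already taken $g$ in that step. This agent keeps $g$ and has type $1$. This proves (b).

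**Case 2: $i$ succeeds in Step 3.** Then $i$ has type $1$. Let $U_a$ and $U_a'$ be the set $U$ after the turns of agents $1,\dots,a-1$ in Steps 4 and 6, respectively. The set $U_i'$ contains the final set $U$ and the second goods of all later agents. So it suffices to show that $i$ likes nothing in $U_i'$. If $i\in D$, this holds because she fails in Step 6.

If $i\notin D$, she likes nothing in $U_i$, and we show by induction that $U_a'\subseteq U_a$ for all $a$. This is clear for $a=1$. An agent outside $D$ takes nothing in either step. If $a\in D$ takes $g$ in Step 4, then either $g\notin U'_a$, or $g$ is her top-ranked good in $U_a'\subseteq U_a$ and she takes it again. In both cases, $U'_{a+1}\subseteq U_a\setminus\{g\}=U_{a+1}$. $\blacksquare$

**Theorem 4.2.** *For bivalued instances, Algorithm 3 makes at most six queries per agent, including those for normalization, and computes a $1/2$-EFX allocation.*

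*Proof.* Besides the two normalization queries, an agent probes only in Steps 2, 3 and 6, and in one of Steps 4 and 5. Step 7 can give every agent a good because $m\ge n$, and it empties $U$ by Lemma 4.1(d). So the output is an allocation.

Fix $i\ne j$ and $g\in X_j$. Let $V=v_i(X_i)$ and $W=v_i(X_j\setminus\{g\})$. We show that $W\le2V$.

Suppose first that $j$ makes no pick in Step 8, so that $|X_j|\le2$. If $i$ is not of type $0$, she holds a good she likes, and $W\le V$. If $i$ is of type $0$ and $|X_j|=2$, then $j$ is rich or of type $2$. By Lemma 4.1(b), $i$ likes nothing in $X_j$, and $W=1\le V$. If $|X_j|=1$, then $W=0$.

From now on, suppose that $j$ picks in Step 8. Then $P$ was not emptied in Step 7, so no second good was given away. Let $z_i$ and $z_j$ denote the final counts. Let $\psi_i$ be the final score of $i$, and note that $\psi_i\le V$. Scores never decrease, so the last pick of $j$ shows that
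$$z_j-1\le\psi_i\le V,\qquad\text{and}\qquad r_j\le\psi_i\le V\ \text{ if $j$ has type $1$ or $2$.} \tag{4}$$
Counting a possible bonus, $X_j\setminus\{g\}$ has at most $z_j\le V+1$ goods.

**Case 1: $i$ has type $0$.** If she likes nothing in $X_j$, then $W\le V+1\le2V$. Otherwise, by Lemma 4.1(b), she likes exactly one good of $X_j$, and $j<i$ has type $1$. Then $r_i\le r_j\le V$ by (4), and $W\le V+1+(r_i-1)\le2V$.

**Case 2: $i$ has type $\tau\in\{1,2\}$.** Here $V\ge\tau r_i$. If she likes at most $\tau$ goods of $X_j$, then
$$W\le V+1+\tau(r_i-1)\le2V.$$
By Lemma 4.1(a) she likes no good picked in Step 8, and so at most two goods of $X_j$. The only remaining possibility is that $\tau=1$ and she likes two. By Lemma 4.1(a) and (c), $j$ then has type $2$ and $j<i$.

Ties favor $i$ over $j$, so the last pick of $j$ gives
$$\max\{z_j-1,r_j\}<\max\{z_i,r_i\}.$$
Since $r_j\ge r_i$, the right side equals $z_i$, and hence $z_j\le z_i$. As $V=z_i+r_i-1$, we obtain $W\le z_i+2(r_i-1)\le2V$.

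**Case 3: $i$ is rich.** List the non-bonus goods of $i$ as $x_1,x_2,\dots$ and those of $j$ as $y_1,y_2,\dots$, in the order received. Agent $i$ likes $x_1$, and she picked $x_2,x_3,\dots$ in Step 8. Her score is always her count. When $j$ picks $y_t$ in Step 8, we have $t\ge2$, and the score of $j$ is at least $t-1$.

- Suppose that ties favor $i$ over $j$. Then $i$ already holds $x_t$ when $y_t$ is picked, so $v_i(x_t)\ge v_i(y_t)$. Also $v_i(x_1)\ge v_i(y_1)$. This matches all of $X_j$ except for at most one good, a second good or a bonus.
- Suppose that ties favor $j$. Then $j$ is rich and $j<i$. Agent $i$ already holds $x_{t-1}$ when $y_t$ is picked, so $v_i(x_{t-1})\ge v_i(y_t)$ for all $t\ge2$. If $j$ has a bonus, then $i$ picked her own bonus earlier and values it at least as much. This matches all of $X_j$ except for $y_1$.

In both cases, $W\le v_i(X_j)\le V+r_i\le2V$. $\blacksquare$

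## 5 Future Directions

Two gaps remain for bivalued instances. The first concerns arbitrary ratios. For a constant $\alpha\in(1/2,1)$, our best bound there is the $O(\log n)$ of Theorem 2.2. Lemma 3.1 does not need a common ratio, so the obstacle is the choice of handicaps. Those of Theorem 2.2 rely on the absence of improving paths, whereas stability excludes only single transfers.

The second gap is the dependence on $\varepsilon$ in common-ratio instances. It is $\Theta(\log(1/\varepsilon))$ for a constant number of agents. When the bound must hold for all $n$, we only know that it lies between $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon^2)$.

Our constant-query algorithms also address the agents one at a time, and Theorem 2.3 shows that some interaction is unavoidable. It would be useful to know how few rounds of parallel queries are enough, and whether a constant number of queries still gives a constant approximation when each agent has three possible values.
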